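\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\breg}{\mathbf{\Delta}}
\newcommand{\Breg}{\mathbf{D}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{A Short Proof of the Error Bound for Slow Kill}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Slow kill, proposed by She, Shen and Barbu, is a thresholding algorithm whose
cardinality, learning rate and $\ell_2$-shrinkage change at every step. Its
main guarantee is a recursive bound on the statistical error of the iterates.
We derive this bound from the three-point identity, the Cauchy--Schwarz
inequality and one Gaussian integral. The proof takes about a page, imports no
concentration inequality, and gives explicit constants and a smaller bias term.
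It also yields the error bound for fixed points. As printed, the recursive
bound is false because of an index, a weight and a sign. We prove the corrected
statement and show by examples that each correction is needed.
\end{abstract}

\section{Introduction}

This paper concerns the accuracy of an iterative method for fitting a sparse
model with many candidate features. We are given a fixed design
$X\in\mathbb R^{n\times p}$, a random response $y$ and a differentiable loss
$l(\beta)=l_0(X\beta;y)$. The target $\beta^*$ has at most $s\ge1$ nonzero
entries. The slow kill algorithm of She, Shen and Barbu \cite{SSB} computes
\begin{equation}\label{eq:sk}
\beta^{(t)}=\Theta^{\#}\big\{\beta^{(t-1)}-\rho_t^{-1}\nabla l(\beta^{(t-1)});
\,q_t,\bar\eta_t\big\},\qquad \bar\eta_t=\eta_t/\rho_t,\quad t\ge1,
\end{equation}
where $\Theta^{\#}(\cdot\,;q,\bar\eta)$ keeps $q$ entries of largest magnitude,
divides them by $1+\bar\eta$, and sets the others to zero. Constant parameters
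and no shrinkage give iterative hard thresholding \cite{BD,JTK,LB}. Decreasing
cardinalities were used earlier in \cite{BSDG,SWS}.

The main result on \eqref{eq:sk} is Theorem~6 of \cite{SSB}. A proof of it has
to meet three demands.

(a) Free parameters. No regularity condition ties $q_t$, $\rho_t$ and $\eta_t$
together, and a step need not decrease the objective.

(b) Uniformity. One event must serve all iterations and all cardinalities.

(c) The sharp logarithm. The noise must contribute $q_t\log(ep/q_t)$, not
$q_t\log p$, even when its coordinates are dependent.

The only earlier proof we know is the original one. Ours has the following
features.
\begin{itemize}
\item The recursion is read off from one identity. No surrogate objective is
minimized.
\item The noise is controlled by one exponential moment, computed directly from
the definition of sub-Gaussianity.
\item Noise and shrinkage bias are absorbed together, so there are no auxiliary
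sequences to tune.
\end{itemize}
The tools are known and are credited in Remark~\ref{rem:compare}. Everything we
use is proved here.

Section~\ref{sec:why} explains the idea and treats fixed points.
Section~\ref{sec:seq} states the main result, Theorem~\ref{th:main}, and lists
the three places where it corrects the printed statement.
Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:sum}
concludes. The proofs are in the appendix.

\emph{Notations and symbols.} We write $\|\cdot\|$ for the Euclidean norm,
$\vee$ and $\wedge$ for maximum and minimum, and $x_+=x\vee0$. The support of
$\beta^*$ is $\cJ^*$, and $P_o(q)=q\log(ep/q)$. The number $\rho_+(k)$ is the
largest value of $\|X\beta\|^2$ over unit vectors with $\|\beta\|_0\le k$. For
a differentiable $\phi$, convex or not, put
\[
\breg_\phi(b,a)=\phi(b)-\phi(a)-\langle\nabla\phi(a),b-a\rangle,
\qquad \Breg_2(b,a)=\|b-a\|^2/2 .
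\]
As in \cite{SSB}, $\rho^l_-\ge0$ and $\rho^l_+$ denote numbers such that
\[
\rho_-^l(k_1,k_2)\Breg_2(b,a)\le\breg_l(b,a)\le\rho_+^l(k_1,k_2)\Breg_2(b,a)
\quad\text{if }\|b\|_0\le k_1,\ \|a\|_0\le k_2 .
\]
The effective noise is $\epsilon=-\nabla l_0(X\beta^*;y)$, so that
$\nabla l(\beta^*)=-X^T\epsilon$. Throughout, its sub-Gaussian scale is at most
$\sigma>0$, which means
\begin{equation}\label{eq:subg}
\EE\exp(\langle\epsilon,u\rangle^2/\sigma^2)\le2
\quad\text{for every unit vector }u\in\mathbb R^n .
\end{equation}
We do not need $\EE\epsilon=0$, and ties in $\Theta^\#$ may be broken
arbitrarily.

\section{Why Three Points?}\label{sec:why}

Consider one step $b=\Theta^\#\{a-\nabla l(a)/\rho;q,\eta/\rho\}$ with
$\rho>0$, $\eta\ge0$ and $s<q\le p$. Set $\vartheta=q/s$ and
\[
\phi=\frac\rho2\|\cdot\|^2-l .
\]
Then $b$ is obtained by keeping the $q$ entries of
$\nabla\phi(a)/(\rho+\eta)$ that are largest in magnitude. Expanding the
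definition of $\breg_\phi$ gives the three-point identity \cite{CT}
\begin{equation}\label{eq:three}
\breg_\phi(\beta^*,a)-\breg_\phi(b,a)+\breg_\phi(b,\beta^*)
=\langle\nabla\phi(a)-\nabla\phi(\beta^*),\,b-\beta^*\rangle .
\end{equation}
Since $\breg_\phi=\rho\Breg_2-\breg_l$, the terms on the left measure the old
error, the line search gap and the new error. These are the three quantities
that the recursion relates. On the right, $\nabla\phi(a)$ is a multiple of the
vector being thresholded, and $\nabla\phi(\beta^*)=\rho\beta^*+X^T\epsilon$
carries the noise. So only one inner product has to be estimated.

The case $a=b$ already gives Theorem~1 of \cite{SSB}, with explicit constants.

\begin{theorem}\label{th:fixed}
Let $y=X\beta^*+\epsilon$ and $l(\beta)=\|y-X\beta\|^2/2$. Suppose that for
some $\varepsilon,\delta>0$,
\begin{equation}\label{eq:reg}
\frac{\rho-\{(2-\varepsilon)\sqrt\vartheta-1\}\eta}{\sqrt\vartheta}\|\beta\|^2
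\le(2-\delta)\|X\beta\|^2\quad\text{if }\|\beta\|_0\le q+s .
\end{equation}
For any $A\ge8$, with probability at least $1-6p^{-A/4}$, every solution of
$\hat\beta=\Theta^\#\{\hat\beta-\nabla l(\hat\beta)/\rho;q,\eta/\rho\}$ obeys
\[
\|X(\hat\beta-\beta^*)\|^2+\frac{\eta\varepsilon}{\delta}\|\hat\beta-\beta^*\|^2
\le\frac{4A}{\delta^2}\sigma^2P_o(q)+\frac{4\eta}{\delta\varepsilon}\|\beta^*\|^2 .
\]
\end{theorem}

\section{Sequential Analysis with Varying Quantiles, Learning Rates, and
Shrinkage}\label{sec:seq}

\subsection{The recursive bound and geometric convergence}

Run \eqref{eq:sk} from any $\beta^{(0)}$ with $\|\beta^{(0)}\|_0\le q_0$, using
$s<q_t\le p$, $\rho_t>0$ and $\eta_t\ge0$. The starting point and the
parameters may depend on the data. Write
\begin{gather*}
\vartheta_t=q_t/s,\qquad \mu_t=\rho_-^l(q_t,s),\qquad \nu_t=\rho_-^l(s,q_t),\\
D_t=\Breg_2(\beta^*,\beta^{(t)}),\qquad
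G_t=(\rho_t\Breg_2-\breg_l)(\beta^{(t)},\beta^{(t-1)}).
\end{gather*}
We assume $\mu_t+\eta_t>0$, since otherwise the bound of \cite{SSB} is
infinite.

\begin{theorem}\label{th:main}
Let $\varepsilon\in(0,1]$ and $A\ge8$, and define
\begin{gather*}
h_t^{-1}=(1-1/\sqrt{\vartheta_t})(\rho_t+\eta_t)+(1-\varepsilon)(\mu_t+\eta_t),
\qquad \kappa_t=(\rho_t-\nu_{t-1})_+\,h_t,\\
B_t=\frac{A\sigma^2\rho_+(q_t+s)P_o(q_t)+\eta_t^2\|\beta^*\|^2}
{\varepsilon(\mu_t+\eta_t)} .
\end{gather*}
With probability at least $1-6p^{-A/4}$, simultaneously for all $T\ge1$,
\begin{equation}\label{eq:main}
D_T+\sum_{t=1}^T(\kappa_{t+1}\cdots\kappa_T)\,h_tG_t
\le(\kappa_1\cdots\kappa_T)D_0+\sum_{t=1}^T(\kappa_{t+1}\cdots\kappa_T)\,h_tB_t ,
\end{equation}
where an empty product is $1$. If $\rho_t>\nu_{t-1}$ for all $t$, the
right-hand side is at most
\begin{equation}\label{eq:source}
(\kappa_1\cdots\kappa_T)D_0
+\frac1\varepsilon\sum_{t=1}^T(\kappa_t\cdots\kappa_T)E_t(\rho_t),
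\end{equation}
where, for $r>\nu_{t-1}$,
\[
E_t(r)=\Big(1-\frac{\nu_{t-1}}r\Big)^{-1}
\bigg\{\frac{A\sigma^2\rho_+(q_t+s)}{\{(\mu_t/r)\vee\bar\eta_t\}\,r^2}P_o(q_t)
+\bar\eta_t\|\beta^*\|^2\bigg\}.
\]
\end{theorem}

Expression \eqref{eq:source} is the form used in \cite[Theorem~6]{SSB}, whose
$T+1$ is our $T$. The bound \eqref{eq:main} is sharper: its bias term is
smaller by the factor $\eta_t/(\mu_t+\eta_t)$. Geometric convergence
\cite[Corollary~1]{SSB} follows at once.

\begin{corollary}\label{co:geo}
Let $L_t=\rho_+^l(q_t,q_{t-1})$. Suppose that for all $t\ge1$,
\begin{equation}\label{eq:tuning}
\rho_t\ge L_t>\nu_{t-1},\qquad
\bar\eta_t\ge0\vee
\frac{1/\sqrt{\vartheta_t}+\varepsilon-2(\mu_t\wedge\nu_{t-1})/\rho_t}
{2-1/\sqrt{\vartheta_t}-\varepsilon}.
\end{equation}
Then $G_t\ge0$ and $\kappa_t\le1/(1+\varepsilon)$. On the event of
Theorem~\ref{th:main}, for all $T\ge1$,
\[
D_T\le\frac{D_0}{(1+\varepsilon)^T}
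+\frac1\varepsilon\sum_{t=1}^T\frac{E_t(L_t)}{(1+\varepsilon)^{T-t+1}} .
\]
\end{corollary}

The inequality $L_t\ge\nu_{t-1}$ always holds, and strictness only makes
$E_t(L_t)$ finite.

\subsection{Relation to the original statement and to earlier proofs}

\begin{remark}[Three corrections]\label{rem:corr}
Theorem~6 of \cite{SSB} cannot be proved exactly as printed in the arXiv
version. Apart from the improvements already noted, Theorem~\ref{th:main}
departs from it in three places. None of them adds a hypothesis.

(i) \emph{The weight.} The printed weight of $G_t$ is $h_th_{t+1}\cdots h_T$.
Iterating the one-step inequality, in \cite{SSB} as here, produces
$h_t\kappa_{t+1}\cdots\kappa_T$.

(ii) \emph{The sign.} The induction multiplies an inequality by $\kappa_t$, so
$\kappa_t$ must be nonnegative. We therefore take a positive part. It has no
effect when $\rho_t\ge L_t$.

(iii) \emph{The index.} The printed theorem and corollary have $\nu_t$ wherever
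we have $\nu_{t-1}$. In particular, the printed contraction factor is
\[
\kappa_t^\circ=(\rho_t-\nu_t)h_t .
\]
But this constant is used to bound $\breg_l(\beta^*,\beta^{(t-1)})$ from below,
and $\beta^{(t-1)}$ can have $q_{t-1}$ nonzero entries.
\end{remark}

\begin{remark}[When the printed contraction factors are valid]
The proof uses $\nu_{t-1}$ only through
$\breg_l(\beta^*,\beta^{(t-1)})\ge\nu_{t-1}D_{t-1}$. Whenever this holds with
$\nu_t$, our results hold with the printed index. This covers constant
quantiles, and any run for which one common lower curvature constant is used.

The printed factors also survive for arbitrary quantiles if the learning rates
$1/\rho_t$ are nondecreasing, as slow kill intends, provided the error is
reweighted. Put $\rho_0=\rho_1$ and suppose $c_t=\rho_t-\nu_t>0$ for all
$t\ge0$. Then $\kappa_t\le c_{t-1}h_t$, and multiplying the one-step inequality
\eqref{eq:one} by $c_t$ gives
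\[
c_tD_t+\kappa_t^\circ G_t\le\kappa_t^\circ\,(c_{t-1}D_{t-1}+B_t).
\]
Thus $c_tD_t$ obeys a recursion with exactly the rates stated in \cite{SSB}.
\end{remark}

\begin{remark}[Comparison and credit]\label{rem:compare}
The proof in \cite{SSB} has three stages. The first bounds a gap in a surrogate
objective by finding the largest constant for which an auxiliary quadratic form
is nonnegative. The second bounds a process indexed by two free sparse vectors.
It splits the process into two projected parts and imports a lemma from an
earlier paper for each. The third tunes two auxiliary sequences to absorb the
noise and the bias.

Here the first stage is replaced by \eqref{eq:three} and the one line
\eqref{eq:thr}. For the second, one of the two vectors is always the fixed
$\beta^*$. Adding $\cJ^*$ to every support then removes the splitting, and the
one line \eqref{eq:gauss} with a union bound replaces both imported lemmas. The
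third stage becomes a single completion of the square.

Identity \eqref{eq:three} is due to Chen and Teboulle \cite{CT}. Inequality
\eqref{eq:thr}, and the comparison of missed with false entries behind it, are
due to Liu and Barber \cite[Lemma~1]{LB}. Related bounds appear in
\cite{JTK,SL}. Theorem~1 of \cite{LB} is the closest precursor of our
deterministic step. It bounds the best objective value along a run with fixed
$q$ and majorizing steps, under a limit on the condition number. We took the
Gaussian linearization in \eqref{eq:gauss} from Hsu, Kakade and Zhang
\cite{HKZ}, and the union bound over supports is standard. The formulation by
generalized Bregman functions and effective noise, and the shape of the
recursion, come from \cite{SSB}.
\end{remark}

\section{Counterexamples}\label{sec:ex}

In this section $n=p$, $s=1$, $\eta_t=0$, $y=X\beta^*$ and
$l(\beta)=\|y-X\beta\|^2/2$. The numbers $\rho^l_\pm$ take their best values,
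and $e_j$ is the $j$th coordinate vector. We run two steps from a start with
$q_0=q_1$. There is no ambiguity in $\Theta^\#$, and $\|\beta^{(t)}\|_0=q_t$, as
\cite{SSB} requires. The iterates are deterministic, every $\sigma>0$ satisfies
\eqref{eq:subg}, and $p$ can be arbitrarily large. Letting $\sigma\downarrow0$
in the printed theorem would therefore give
\begin{equation}\label{eq:printed}
D_2+h_1h_2G_1+h_2G_2\le\kappa_1^\circ\kappa_2^\circ D_0 ,
\end{equation}
whatever its constants are.

\subsection{The weight and the sign}

Take $X^TX=I/8$, $q_t=4$, $\varepsilon=1$, $\beta^*=e_1$ and
$\beta^{(0)}=e_1+\dots+e_4$.

With $\rho_t=1/4$, each step halves $\beta^{(t)}-\beta^*$. We have $h_t=8$,
$\kappa_t^\circ=1$ and $G_t=D_{t-1}/32$. The left side of \eqref{eq:printed}
exceeds $2D_0$, while the right side equals $D_0$.

With $\rho_t=1/10$, each step multiplies $\beta^{(t)}-\beta^*$ by $-1/4$. Now
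$h_t=20$, $\kappa_t^\circ=-1/2$ and $h_tG_t=-25D_{t-1}/32$. Even with the
corrected weights, \eqref{eq:main} without the positive part would assert
$177D_0/512\le D_0/4$, which is false.

\subsection{The index}

Take $p\ge10^4$, $q_0=q_1=p$, $q_2=4$, $\rho_t=1$ and $\varepsilon=0.01$. Let
$v=(-1,1,1,1,1,\tau,\dots,\tau)^T$ with $(p-5)\tau^2=2$, so that $\|v\|^2=7$.
Choose
\[
X^TX=I-0.99\,vv^T/7,\qquad \beta^*=1.9\,e_1,\qquad
\beta^{(0)}=\beta^*+v/0.99^2 .
\]
Then $L_t=1$, $\mu_1=\nu_1=0.01$ and $\mu_2=\nu_2=1-0.99\cdot5/7>2/7$. So
$2\nu_t\ge1/\sqrt{\vartheta_t}+\varepsilon$ for $t=1,2$, and the printed tuning
conditions hold. Also $G_t\ge0$ and $0<\kappa_t^\circ<1$. Both
\eqref{eq:printed} and the printed corollary would give $D_2<D_0$, and this
would not change with the corrected weights.

However, a gradient step multiplies an error parallel to $v$ by $0.99$. The
second step therefore thresholds
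$\beta^*+v=(0.9,1,1,1,1,\tau,\dots,\tau)^T$ and returns $e_2+\dots+e_5$. Hence
\[
2D_2=1.9^2+4=7.61>7.29>7/0.99^4=2D_0 .
\]

\section{Summary}\label{sec:sum}

The error recursion of slow kill is the three-point identity for
$\rho\|\cdot\|^2/2-l$, combined with one estimate for thresholding and one for
noise. The same two estimates give the fixed-point bound. The printed recursion
needs three corrections, after which it holds for arbitrary data-dependent
schedules with explicit constants.

\appendix

\subsection{Proof of Theorem~\ref{th:main}}

We use two lemmas, proved below. The first is deterministic.

\begin{lemma}\label{le:step}
Let $b=\Theta^\#\{a-\nabla l(a)/\rho;q,\eta/\rho\}$ and $\phi$ be as in
Section~\ref{sec:why}, and put $d=b-\beta^*$. Then
\[
\big\{(1-1/\sqrt\vartheta)(\rho+\eta)+\eta\big\}\frac{\|d\|^2}2
+\breg_l(b,\beta^*)+\breg_\phi(b,a)
\le\breg_\phi(\beta^*,a)+\langle X^T\epsilon-\eta\beta^*,d\rangle .
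\]
\end{lemma}

\begin{lemma}\label{le:noise}
Let $A\ge8$. With probability at least $1-6p^{-A/4}$, for all integers
$k\in[s,p]$ and all $b$ with $\|b\|_0\le k$,
\[
\langle\epsilon,X(b-\beta^*)\rangle\le\sigma\sqrt{AP_o(k)}\,\|X(b-\beta^*)\| .
\]
\end{lemma}

Work on the event of Lemma~\ref{le:noise}, which involves neither the iterates
nor the schedule. Fix $t\ge1$ and let $d=\beta^{(t)}-\beta^*$. Since
$\|d\|_0\le q_t+s$,
\[
\langle X^T\epsilon-\eta_t\beta^*,d\rangle
\le\Big\{\sigma\sqrt{A\rho_+(q_t+s)P_o(q_t)}+\eta_t\|\beta^*\|\Big\}\|d\|
\le\varepsilon(\mu_t+\eta_t)D_t+B_t .
\]
The last step is $(x_1+x_2)\|d\|\le\lambda\|d\|^2/2+(x_1^2+x_2^2)/\lambda$ with
$\lambda=\varepsilon(\mu_t+\eta_t)$. Insert this in Lemma~\ref{le:step} with
$a=\beta^{(t-1)}$ and $b=\beta^{(t)}$. As $\breg_l(b,\beta^*)\ge\mu_tD_t$ and
$\breg_\phi(\beta^*,a)\le(\rho_t-\nu_{t-1})D_{t-1}$, we get
$h_t^{-1}D_t+G_t\le(\rho_t-\nu_{t-1})D_{t-1}+B_t$. Since $h_t>0$,
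\begin{equation}\label{eq:one}
D_t+h_tG_t\le\kappa_tD_{t-1}+h_tB_t .
\end{equation}
Multiply by $\kappa_{t+1}\cdots\kappa_T\ge0$ and sum over $t=1,\dots,T$. The
terms in $D_1,\dots,D_{T-1}$ cancel, leaving \eqref{eq:main}. Finally, if
$\rho_t>\nu_{t-1}$, then
\[
\frac{\kappa_tE_t(\rho_t)}{\varepsilon}
=\frac{h_t}{\varepsilon}\bigg\{\frac{A\sigma^2\rho_+(q_t+s)P_o(q_t)}
{\mu_t\vee\eta_t}+\eta_t\|\beta^*\|^2\bigg\}\ge h_tB_t ,
\]
which gives \eqref{eq:source}. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{le:step}.}
Let $z=\nabla\phi(a)/(\rho+\eta)$ and let $\cJ$ be the set of $q$ retained
indices, so that $b=z$ on $\cJ$ and $b=0$ elsewhere. Put $F=\cJ\setminus\cJ^*$,
$M=\cJ^*\setminus\cJ$ and $k=|\cJ\cap\cJ^*|$. Then
$|F|=q-k\ge\vartheta(s-k)\ge\vartheta|M|$, and each entry of $z_F=d_F$ is at
least as large in magnitude as each entry of $z_M$. Thus
$\|z_M\|\le\|d_F\|/\sqrt\vartheta$. The supports of $b-z$ and $d$ meet only in
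$M$, so
\begin{equation}\label{eq:thr}
\langle b-z,d\rangle=-\langle z_M,d_M\rangle
\le\frac{\|d_F\|\,\|d_M\|}{\sqrt\vartheta}\le\frac{\|d\|^2}{2\sqrt\vartheta}.
\end{equation}
Now
$\nabla\phi(a)-\nabla\phi(\beta^*)=(\rho+\eta)\{d-(b-z)\}-(X^T\epsilon-\eta\beta^*)$.
By \eqref{eq:thr}, the right side of \eqref{eq:three} is at least
\[
(2-1/\sqrt\vartheta)(\rho+\eta)\|d\|^2/2-\langle X^T\epsilon-\eta\beta^*,d\rangle .
\]
Substituting $\breg_\phi(b,\beta^*)=\rho\|d\|^2/2-\breg_l(b,\beta^*)$ on the
left side of \eqref{eq:three} gives the lemma. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{le:noise}.}
By \eqref{eq:subg} and the inequality $xr\le x^2+r^2/4$, we have
$\EE e^{\langle\epsilon,v\rangle/\sigma}\le2e^{\|v\|^2/4}$ for every
$v\in\mathbb R^n$. For an index set $\cJ$ of size $k\ge s$, let $\Pi_\cJ$ be
the orthogonal projection onto the span of the columns of $X$ indexed by
$\cJ\cup\cJ^*$. Its rank is at most $2k$. If $g\sim N(0,I_n)$ is independent of
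$\epsilon$, Fubini's theorem gives
\begin{equation}\label{eq:gauss}
\EE e^{\|\Pi_\cJ\epsilon\|^2/(2\sigma^2)}
=\EE e^{\langle\epsilon,\Pi_\cJ g\rangle/\sigma}
\le2\,\EE e^{\|\Pi_\cJ g\|^2/4}
=2^{1+\operatorname{rank}(\Pi_\cJ)/2}\le2^{k+1}.
\end{equation}
There are $\binom pk\le e^{P_o(k)}$ such sets. Also $P_o(k)\ge k\vee\log p$ and
$A/2-1\ge1+A/4$. By Markov's inequality, the probability that
$\|\Pi_\cJ\epsilon\|^2>A\sigma^2P_o(|\cJ|)$ for some $\cJ$ with $|\cJ|\ge s$ is
at most
\[
\sum_{k=s}^p2^{k+1}e^{-(A/2-1)P_o(k)}\le2p^{-A/4}\sum_{k\ge1}(2/e)^k<6p^{-A/4}.
\]
Outside this event, take $\cJ$ of size $k$ containing the support of $b$, and
apply the Cauchy--Schwarz inequality to
$\langle\epsilon,X(b-\beta^*)\rangle=\langle\Pi_\cJ\epsilon,X(b-\beta^*)\rangle$.
\qed

\subsection{Proof of Corollary~\ref{co:geo}}

The condition $\rho_t\ge L_t$ gives $G_t\ge0$. With
$m=(\mu_t\wedge\nu_{t-1})/\rho_t$, the second condition in \eqref{eq:tuning}
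gives
\[
\frac1{\rho_th_t}
\ge1-\frac1{\sqrt{\vartheta_t}}
+\Big(2-\frac1{\sqrt{\vartheta_t}}-\varepsilon\Big)\bar\eta_t+(1-\varepsilon)m
\ge(1+\varepsilon)(1-m)\ge(1+\varepsilon)\Big(1-\frac{\nu_{t-1}}{\rho_t}\Big).
\]
Hence $\kappa_t\le1/(1+\varepsilon)$. The function $E_t(r)$ is nonincreasing in
$r$, so $E_t(\rho_t)\le E_t(L_t)$. Now apply \eqref{eq:main} and
\eqref{eq:source}. \qed

\subsection{Proof of Theorem~\ref{th:fixed}}

Let $d=\hat\beta-\beta^*$. Here
$\breg_l(\hat\beta,\beta^*)=\breg_l(\beta^*,\hat\beta)=\|Xd\|^2/2$, so
Lemma~\ref{le:step} with $a=b=\hat\beta$ reads
\[
2\|Xd\|^2+\Big(2\eta-\frac{\rho+\eta}{\sqrt\vartheta}\Big)\|d\|^2
\le2\langle\epsilon,Xd\rangle-2\eta\langle\beta^*,d\rangle .
\]
By \eqref{eq:reg}, the left side is at least
$S=\delta\|Xd\|^2+\varepsilon\eta\|d\|^2$. On the event of
Lemma~\ref{le:noise}, the Cauchy--Schwarz inequality bounds the right side by
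$2\sqrt{SR}$, where $R=A\sigma^2P_o(q)/\delta+\eta\|\beta^*\|^2/\varepsilon$.
Hence $S\le4R$, and we divide by $\delta$. \qed

\end{document}
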